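# Learning of Elementary Formal Systems with Three Clauses: A Sharp Threshold for Superset Queries and Positive Data

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An elementary formal system (EFS) is a logic program whose terms are string patterns. Kato, Matsumoto and Miyahara proved that restricted EFSs with two clauses, over at least five letters, are learnable in polynomial time from superset and membership queries. We show that two is the largest number of clauses for which this is possible. Over every finite alphabet with at least two letters, restricted EFSs with three clauses and size at most $s$ require $2^{\Omega(s)}$ superset and membership queries, even if arbitrary languages may be queried. They also require characteristic samples of $2^{\Omega(s)}$ positive examples. Moreover, they are at least as hard to predict with membership queries as Boolean formulas, and hence are hard if factoring Blum integers is intractable. In contrast, two clauses are learnable in polynomial time from membership and equivalence queries when finite automata are allowed as hypotheses. Over at least four letters, they are also identifiable from positive data with polynomial time and data. Finally, if variables may be repeated and there are at least four letters, no computable function bounds the number of superset and membership queries needed for two clauses.

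**key words:** computational learning theory, query learning, elementary formal systems, positive data, pattern languages

## 1. Introduction

An elementary formal system, or EFS, defines a language by definite clauses over patterns, that is, strings of letters and variables [6]. For example, the fact $p(axb)\leftarrow$ produces every string $awb$ with $w$ nonempty. The rule $p(cyzd)\leftarrow p(y),p(z)$ joins two strings already produced and encloses them in $c$ and $d$.

The number of clauses is a basic parameter in learning such programs. Shinohara [21] proved that, for every fixed $k$, length-bounded EFSs with at most $k$ clauses are identifiable in the limit from positive data. His theorem gives no bound on the resources required. Kato, Matsumoto and Miyahara [12] obtained polynomial bounds for a class of two-clause systems with one predicate and no repeated variable in a pattern. Their algorithm uses superset and membership queries over at least five letters. They left efficient inference from positive data open.

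The purpose of this paper is to decide whether that algorithm is the first case of an efficient theory for every fixed number of clauses. It is not. Let $rEFS_k$ be the extension of their class to $k$ clauses, defined in Sect. 2. Our main results concern $rEFS_3$ and hold over every finite alphabet with at least two letters.

- Learning systems of size at most $s$ takes $2^{\Omega(s)}$ superset and membership queries, whatever languages are queried. Characteristic samples of positive data need $2^{\Omega(s)}$ strings. Both bounds are unconditional (Theorem 2).
- One additional fact can make a two-clause system compute any Boolean formula, without changing the language anywhere else (Theorem 3). Hence $rEFS_3$ is not polynomially predictable with membership queries, under standard cryptographic assumptions (Corollary 1).

The hard systems consist of two facts and one fixed rule $p(AxyB)\leftarrow p(x),p(y)$, where $A$ and $B$ are constant words. Over two letters, they are context-free grammars with two nonterminals and six productions.

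We also show that $rEFS_2$ is efficiently learnable from membership and equivalence queries, with automata allowed as hypotheses, and from positive data over at least four letters (Theorem 1). Thus the threshold lies between two and three clauses in all three models.

The ban on repeated variables is also essential. One arbitrary pattern is learnable with polynomially many superset queries [3], and unions of two are identifiable in the limit [25]. We prove that over at least four letters the number of superset and membership queries needed for such unions has no computable bound (Theorem 4).

We mention the closest earlier results. Hereditary EFSs are efficiently PAC-learnable when the numbers of clauses, variable occurrences and body atoms and the arity are all bounded [16]. The cryptographic hardness results for grammars and EFSs in [5], [19] use unboundedly many rules. Bounded unions of regular patterns are predictable with membership queries [19], so recursion is necessary in Corollary 1. The lower bound in [12] concerns singleton languages and does not allow superset queries. The lower bound of de la Higuera [9] for context-free grammars concerns the length of examples, whereas ours concerns their number. Mousawi, San Pietro and Zilles [17] recently found a threshold between two and three generators for learning shuffle ideals from membership queries alone. Those languages are regular and become easy once equivalence queries are added.

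Sections 2 and 3 give the definitions. Section 4 treats two clauses, Sect. 5 three clauses, and Sect. 6 repeated variables.

## 2. Preliminaries

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. Implicit constants may depend on $\Sigma$. A *pattern* is a nonempty string of letters and variables. It is *regular* if no variable occurs twice. Its *instances* are obtained by substituting nonempty strings for the variables, and $L(\pi)$ is the set of instances of $\pi$. We write $\pi\preceq\tau$ if $\pi$ results from $\tau$ by substituting patterns for variables. For regular patterns this is decidable in polynomial time by greedy matching. We identify patterns that differ only in the names of variables.

A *factor* is a contiguous substring. We write $u\sqsubseteq v$ if $u$ is a subsequence of $v$.

We use one unary predicate $p$. A *fact* is a clause $p(\pi)\leftarrow$. A *rule* is a clause $p(\tau)\leftarrow p(x_1),\dots,p(x_n)$, where $x_1,\dots,x_n$ ($n\ge1$) are exactly the variables of $\tau$. The language $L(\Gamma)$ of a set $\Gamma$ of clauses is the least set that contains the instances of its facts and is closed under its rules. The *size* $|\Gamma|$ is the total length of the patterns in the heads.

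**Definition 1:** The class $rEFS_k$ consists of the sets of at most $k$ facts and rules such that all patterns are regular, there is at least one fact, and, if there is a rule, every fact contains a variable.

Thus $rEFS_2$ is the class of [12].

For a sequence $R=(r_1,\dots,r_k)$ of nonempty words, let
$$P(R)=r_1x_1r_2\cdots x_{k-1}r_k .$$
A string *contains* $R$ if one of its factors is an instance of $P(R)$. The words $r_i$ are the *entries* of $R$. A sequence written inside another sequence stands for its list of entries.

## 3. Learning Model

We use the queries of Angluin [3] about a target language $L$. A *membership query* asks whether $w\in L$. A *superset*, *disjointness* or *equivalence query* with hypothesis $H$ asks whether $L\subseteq H$, $L\cap H=\emptyset$ or $L=H$, respectively. A negative answer to one of these three comes with a counterexample. A learner must output a description of $L$ for every legal sequence of answers. With equivalence queries, running time is measured in the target size and the length of the longest counterexample so far.

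A learner from *positive data* maps finite sets of strings to hypotheses. A finite set $C\subseteq L$ is a *characteristic sample* for $L$ if the learner describes $L$ on every finite input $S$ with $C\subseteq S\subseteq L$. A class is identifiable with *polynomial time and data* [9] if it has a polynomial-time learner whose hypotheses contain their inputs and which has characteristic samples of total length polynomial in the target size.

A class is *polynomially predictable with membership queries* [5] if a polynomial-time algorithm, given random labelled examples from an arbitrary distribution and membership queries, can then predict the label of a fresh example with any prescribed error. A polynomial-time learner using membership and equivalence queries yields such an algorithm, provided that its hypotheses can be evaluated in polynomial time [3].

A finite set $S\subseteq L$ is a *tell-tale* for $L$ in a class $\mathcal C$ if no $L'\in\mathcal C$ satisfies $S\subseteq L'\subsetneq L$ [1]. The following lemma is a counting form of a familiar connection (compare [14]).

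**Lemma 1:** Let $L\in\mathcal C$.

1. If a learner for $\mathcal C$ identifies $L$ with $q$ membership, superset and disjointness queries, then $L$ has a tell-tale with at most $q$ strings. The hypotheses may be arbitrary languages.
2. If a learner has characteristic samples for all of $\mathcal C$, then each of them is a tell-tale.

**Proof.** (1) Let $S$ consist of the counterexamples and the positively answered membership queries. If $S\subseteq L'\subseteq L$, every answer is also legal for $L'$. Hence $L'\in\mathcal C$ implies $L'=L$.

(2) Let $C$ and $C'$ be characteristic for $L$ and $L'$, with $C\subseteq L'\subseteq L$. On $C\cup C'$ the learner describes both languages. □

## 4. Learning of Restricted EFSs with Two Clauses

**Theorem 1:**

1. The class $rEFS_2$ is learnable in polynomial time from membership and equivalence queries, where hypotheses are systems in $rEFS_2$ or deterministic finite automata.
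2. If $|\Sigma|\ge4$, then $rEFS_2$ is identifiable from positive data with polynomial time and data.

We first give two lemmas. Write $\tau[\sigma]$ for the result of replacing each variable of $\tau$ by a copy of $\sigma$ with fresh variables. Lemma 2 is essentially the reducedness criterion of [24], as used in [12].

**Lemma 2:** Let $\Gamma\in rEFS_2$ have a fact with pattern $\pi$ and a rule with pattern $\tau$. Let $u,v$ be the longest constant prefix and suffix of $\pi$, and $u',v'$ those of $\tau$. If $u$ is a prefix of $u'u$ and $v$ is a suffix of $vv'$, then $L(\Gamma)=L(\pi)$. Otherwise no string produced by the rule lies in $L(\pi)$, and $L(\pi)$, $L(\tau[\pi])$ and $L(\tau[\tau[\pi]])$ are pairwise disjoint.

**Proof.** In the first case every string of $L(\Gamma)$ begins with $u$, ends with $v$ and has a factor in $L(\pi)$. It is then an instance of $\pi$, because the first and last variables absorb the extra letters.

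Otherwise suppose, by symmetry, that $u$ is not a prefix of $u'u$. If $u$ were a prefix of $(u')^iu$ for some $i\ge1$, it would be a prefix of $u'u'u'\cdots$ and hence of $u'u$. So none of the words $(u')^iu$, $i\ge0$, is a prefix of another. Every string produced by the rule begins with one of them with $i\ge1$. The three languages in the statement have $i=0,1,2$. □

**Lemma 3** ([20]; Lemma 9 of [12])**:** Let $\sigma$ and $\pi$ be regular patterns and $x$ a variable of $\sigma$. If $\sigma\{x:=c\}\preceq\pi$ for three distinct letters $c$, then $\sigma\preceq\pi$.

Every language of $rEFS_2$ has a system, no larger than a given one, of one of the following *normal* forms. Each form has one or two *core patterns*.

- One fact, with core $\pi_1$.
- Two $\preceq$-incomparable facts, with cores $\pi_1,\pi_2$ and $|\pi_1|\le|\pi_2|$.
- A system in the second case of Lemma 2, called *recursive*, with cores $\pi_1=\pi$ and $\pi_2=\tau[\pi]$.

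If $\pi_2$ exists, then $\pi_2\not\preceq\pi_1$. Moreover, every string of $L(\Gamma)\setminus L(\pi_1)$ has length at least $|\pi_2|$, and those of length $|\pi_2|$ are instances of $\pi_2$.

In the recursive case $\tau$ is computable from the cores. If $\pi$ has $j$ variables, consecutive groups of $j$ variables of $\pi_2$ locate the copies of $\pi$.

**Proof of Theorem 1.** (1) We use the shrinking method of [15]; a related algorithm for tree languages is in [23]. To *shrink* $w$ in a set $Y$, replace $w$ by a proper factor or a one-letter deletion lying in $Y$, as long as this is possible.

Suppose first that the target $L$ is recursive. Obtain a string of $L$ by querying the empty language, and shrink it in $L$. A string produced by the rule has a proper factor in $L$, so the result is an instance of $\pi$. Since no letter can be deleted, its length is $|\pi|$. A position of $\pi$ holds a variable exactly when changing that letter preserves membership in $L$. This determines $\pi$.

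Query $L(\pi)$ and shrink the counterexample in $Y=L\setminus L(\pi)$. The result is produced by the rule from proper factors, which must lie in $L(\pi)$. So it is an instance of $\tau[\pi]$. By Lemma 2, $L(\tau[\pi])\subseteq Y$, so its length is $|\tau[\pi]|$. Changing single letters determines $\tau[\pi]$, and hence $\tau$. Confirm the system by an equivalence query.

This procedure takes polynomial time on every target. If it fails, the target is a union of at most two regular pattern languages. A regular pattern has a deterministic automaton of linear size, obtained by chaining the string-matching automata of its constant blocks. The union therefore has one of quadratic size, and, as in [19], we apply Angluin's algorithm [2].

(2) For a normal system $\Gamma$, let $C(\Gamma)$ consist of the following strings.

- For each core and each letter $c$, the instance in which all variables equal $c$.
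- If $\pi_2$ exists, an instance $w\notin L(\pi_1)$ of $\pi_2$ of length $|\pi_2|$. For each variable position of $\pi_2$, also include a string outside $L(\pi_1)$ that differs from $w$ exactly there.
- If $\Gamma$ is recursive, a shortest instance of $\tau[\tau[\pi]]$.

By Lemma 3, we find $w$ by replacing the variables of $\pi_2$ one at a time while preserving $\not\preceq\pi_1$. The same lemma shows that at most two letters at any one position put $w$ into $L(\pi_1)$. Since $|\Sigma|\ge4$, the required neighbours exist. Always choosing the first suitable letter makes $C(\Gamma)$ computable in polynomial time.

We claim that $C(\Gamma)\subseteq L(\Gamma')$ and $C(\Gamma')\subseteq L(\Gamma)$ imply $L(\Gamma)=L(\Gamma')$. This is the non-clashing property of [13].

The two languages have the same minimum length. Call facts of that length *short*. For a short fact of $\Gamma$, two of the letters $c$ give instances of the same short fact of $\Gamma'$, which therefore generalizes it. By symmetry and incomparability, the systems have the same short facts. If there are two, we are done.

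Otherwise both have the same single short fact $\pi_1$. If $\Gamma$ has a second core $\pi_2$, the string $w$ shows that $\Gamma'$ has a second core $\pi_2'$ with $|\pi_2'|\le|\pi_2|$. By symmetry the lengths are equal. Then $w$ and its neighbours are instances of $\pi_2'$, so $\pi_2\preceq\pi_2'$, and by symmetry $\pi_2=\pi_2'$. By Lemma 2, the last string of the sample prevents exactly one of the systems from being recursive. This proves the claim.

Given $S$, the learner forms a regular pattern from each pair of equally long strings of $S$, possibly identical, by putting variables where they differ. It lists the polynomially many normal systems with such patterns as cores. It outputs the first $\Gamma$ with $C(\Gamma)\subseteq S\subseteq L(\Gamma)$, or $\{p(x)\leftarrow\}$ if there is none. If $C(\Gamma_*)\subseteq S\subseteq L(\Gamma_*)$, then $\Gamma_*$ is listed and qualifies. By the claim, every qualifying system is correct. □

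## 5. Hardness Results for Three Clauses

We now state the main results. The lemmas needed for them follow.

**Theorem 2:** For every $m\ge1$ there are a language $L_*$ and $2^m$ distinct strings $w_z\in L_*$, $z\in\{0,1\}^m$, such that $L_*$ and all the languages $L_*\setminus\{w_z\}$ are generated by systems in $rEFS_3$ of size $O(m)$.

Consequently, learning the systems in $rEFS_3$ of size at most $s$ requires $2^{\Omega(s)}$ membership, superset and disjointness queries. This holds even if $s$ is known, hypotheses are arbitrary and computation is unrestricted. Every learner from positive data needs a characteristic sample with $2^{\Omega(s)}$ strings for some such system.

The query bound is optimal up to the constant in the exponent. There are $2^{O(s)}$ candidates, and a membership query separating two of them eliminates at least one.

**Theorem 3:** Given $m$ and $s$, one can construct in time polynomial in $m$ and $s$ a system $\Gamma_0\in rEFS_2$ and an injection $\mathrm{enc}:\{0,1\}^m\to\Sigma^+\setminus L(\Gamma_0)$, computable and invertible in polynomial time, with the following property. For every formula $f$ over $\wedge,\vee,\neg$ with $m$ variables and size at most $s$, there is a regular pattern $\pi_f$ of polynomial length, containing a variable, such that
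$$L(\Gamma_0\cup\{p(\pi_f)\leftarrow\})=L(\Gamma_0)\cup\{\mathrm{enc}(z): f(z)=1\}.$$

Angluin and Kharitonov [5] proved that Boolean formulas are not polynomially predictable with membership queries if any of the following is intractable: testing quadratic residuosity, inverting RSA, or factoring Blum integers.

**Corollary 1:** If $rEFS_3$ is polynomially predictable with membership queries, then so are Boolean formulas. Hence, under any of these three assumptions, $rEFS_3$ is not learnable in polynomial time from membership and equivalence queries with any class of hypotheses that can be evaluated in polynomial time.

### 5.1 Hiding unwanted strings with two clauses

A single fact has many instances that reveal its pattern. We construct two clauses that already generate all the unwanted ones.

Define four *marks*
$$A=10^51,\qquad B=10^61,\qquad \#=10^71,\qquad M=10^81,$$
and the rule
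$$p(AxyB)\leftarrow p(x),p(y).\tag{R}$$
A *test* is a nonempty sequence of nonempty binary words, none of which has the factor $0^5$. A string $w\in\Sigma^+$ *survives* a list of tests if it is binary, has no factor $0000$, and contains none of the tests.

**Lemma 4:** From a list of $k\ge1$ tests of total length $\ell$, one can compute in polynomial time a regular pattern $\pi$ containing a variable and strings $U,V$, with $|\pi|+|U|+|V|=O(k^2\ell)$, such that the system $\Gamma_0$ consisting of $p(\pi)\leftarrow$ and (R) has the following properties.

1. For $w\in\Sigma^+$, we have $UwV\notin L(\Gamma_0)$ if and only if $w$ survives.
2. If $y,y'\in L(\Gamma_0)\cup U\Sigma^+V$, then $Ayy'B\in L(\Gamma_0)$.

Hence, for every pattern $\rho$,
$$L(\Gamma_0\cup\{p(U\rho V)\leftarrow\})=L(\Gamma_0)\cup\{UwV: w\in L(\rho)\text{ and } w\text{ survives}\},\tag{1}$$
and the union on the right is disjoint.

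The string $UwV$ will be a row of blocks, one of which holds $w$. Every derivation must tile one of $n$ possible intervals of this row exactly. The choice of interval determines which test is matched against $w$.

**Proof.** *Construction.* Define the *tokens* $[i,j]=\#B^iA^j\#$ for $i,j\ge0$. Add to the given list the one-entry sequences $0000$, $[0,0]$, $[1,0]$, $[0,1]$ and each letter outside $\{0,1\}$. A string fails to survive exactly when it contains a member of the extended list.

Write the extended list twice, obtaining $R_1,\dots,R_n$ with $10\le n=O(k)$. Put
$$\mu=(M,R_1,M,\ M,R_2,M,\ \dots,\ M,R_n,M),\qquad \pi=P(\#,\mu,\#).$$
Thus $\mu=(\nu,\nu)$, where $\nu$ has $[0,0]$, $[1,0]$ and $[0,1]$ among its entries.

Let $\omega$ be the concatenation of all entries of $R_1,\dots,R_n$, separated by the letter $1$. It contains every $R_j$ and has no occurrence of $M$. Put $b(y)=1M1y1M1$. If $y$ contains $R_j$, then $b(y)$ contains $(M,R_j,M)$.

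For $1\le i\le n$, define
$$E_i=(i+1)n+i-1,\qquad F_i=n(n+2)+(i-1)(2n+1),\qquad Z=F_n+2n.$$
Then
$$E_i<n(n+2)\le F_i,\qquad F_i-E_i=n(n+i-1),\qquad n(n+2)-E_i\equiv n+1-i \pmod n.\tag{2}$$

Let $J=[0,0]\,1\,[1,0]\,1\,[0,1]$ and $D=1\,[1,1]\,1\,J\,1$. For $1\le t<Z$, define the *joint*
$$J_t=\begin{cases}J\,1\,[1,n+i-2]&\text{if }t=E_i,\\ J\,1\,[2,1]&\text{if }t=F_i,\\ J&\text{otherwise.}\end{cases}$$
Let the *block* $b_t$ be $b(w)$ for $t=n(n+2)$, and $b(\omega)$ otherwise. The strings $U$ and $V$ are defined by
$$UwV=A^{n+2}\#\ D\ b_1J_1b_2J_2\cdots J_{Z-1}b_Z\ D\ \#B^2 .$$
There are $O(n^2)$ blocks, which gives the size bound.

*Derivations.* A derivation in $\Gamma_0$ is a full binary tree. Its *left depth* and *right depth* are the distances from its root to its leftmost and rightmost leaves. The token of an internal node is $[i,j]$, where $i$ is the right depth of its left subtree and $j$ is the left depth of its right subtree.

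Suppose a tree has left depth $l$, right depth $r$, and tokens $\theta_1,\dots,\theta_d$ from left to right. By induction, it derives exactly the instances of
$$P(A^l\#,\ \mu,\theta_1,\mu,\dots,\theta_d,\mu,\ \#B^r).\tag{3}$$
The derived string determines $l$ and $r$.

Call an internal node *light* if its right child is a leaf, and *heavy* otherwise. A *left comb* is a tree whose internal nodes are all light. If its left depth is $l$, it has $l+1$ leaves, and the middle part of (3) is
$$\Lambda_l=(\mu,[0,0],\mu,[1,0],\mu,\dots,[1,0],\mu),$$
with $l+1$ copies of $\mu$. In particular, $\Lambda_0=\mu$. The mirror image, a *right comb* of right depth $r$, gives $\Lambda'_r=(\mu,[0,1],\mu,\dots,[0,1],\mu,[0,0],\mu)$.

*If $w$ does not survive, then $UwV\in L(\Gamma_0)$.* Choose $i$ such that $w$ contains $R_{n+1-i}$. Form a tree whose leftmost path has internal nodes $v_1,\dots,v_{n+2}$, from bottom to top, as follows.

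- The nodes $v_1,\dots,v_i$ are light.
- The right subtree of $v_{i+1}$ is a left comb with $n+i-1$ leaves.
- The right subtrees of $v_{i+2},\dots,v_{n+2}$ have two leaves each.

This tree has left depth $n+2$ and right depth $2$. The token of $v_{i+1}$ is $[1,n+i-2]$; match it in $J_{E_i}$. The tokens of $v_{i+2},\dots,v_{n+2}$ are $[2,1]$; match them in $J_{F_i},\dots,J_{F_n}$. All other tokens are $[0,0]$ or $[1,0]$, and these occur in every joint.

It remains to give each leaf $n$ consecutive blocks. There are at least $(i+1)n$ blocks before $J_{E_i}$ and exactly $n(n+i-1)$ between $J_{E_i}$ and $J_{F_i}$. Each later pair of leaves has at least $2n$ blocks available. By (2), $b(w)$ is the $(n+1-i)$-th block of its leaf. Every leaf therefore contains $\mu$, and $UwV$ is an instance of (3).

*If $w$ survives, then $UwV\notin L(\Gamma_0)$.* Marks are recognized by the lengths of their runs of zeros, and $w$ has no run longer than three. So marks and tokens occur in $UwV$ only where the construction writes them. In particular, there are exactly two occurrences of $M$ in each block and none elsewhere.

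Suppose some tree derives $UwV$. It has left depth $n+2$ and right depth $2$. Each of its tokens has an $M$ on both sides, so the occurrences of $[1,1]$ in the two copies of $D$ cannot be used. Its tokens are therefore among
$$[0,0],\quad[1,0],\quad[0,1],\quad[2,1],\quad[1,n+i-2]\ \ (1\le i\le n).$$

Let $v_1,\dots,v_{n+2}$ be the internal nodes of the leftmost path, from bottom to top. If $v_{j-1}$ is heavy, the token of $v_j$ has first index at least $2$. It is then $[2,1]$, and $v_j$ is heavy too. The root is heavy because the right depth is $2$. So, for some $r\ge0$, exactly $v_1,\dots,v_r$ are light.

The nodes $v_{r+2},\dots,v_{n+2}$ use $n+1-r$ occurrences of $[2,1]$. There are only $n$ occurrences, so $r\ge1$. The token of $v_{r+1}$ thus has first index $1$ and positive second index. It is $[1,n+i-2]$, in $J_{E_i}$, for some $i$.

There are $r+1$ leaves to the left of this token, each needing $2n$ occurrences of $M$. Hence $(r+1)n\le E_i$, which gives $r\le i$. At least $n+1-i\ge1$ occurrences of $[2,1]$ are therefore used by $v_{r+2},\dots,v_{n+2}$. The first of them lies in $J_{F_{i'}}$ for some $i'\le i$.

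The right subtree of $v_{r+1}$ lies between the tokens of $v_{r+1}$ and $v_{r+2}$. It has left depth $n+i-2$, and so at least $n+i-1$ leaves. These need at least $2n(n+i-1)$ occurrences of $M$. The number available is
$$2(F_{i'}-E_i)\le 2(F_i-E_i)=2n(n+i-1).$$
Thus $i'=i$, and every $M$ between the two joints is used, in order, as an entry of a copy of $\mu$. By (2), the two occurrences of $M$ in $b(w)$ are those surrounding $R_{n+1-i}$. So $w$ contains $R_{n+1-i}$, a contradiction. This proves property 1.

*Property 2.* We first show that if $y$ is derived by a tree with depths $l,r$, then $y$ is an instance of both
$$P(A^l\#,\Lambda_l,\#B^r)\quad\text{and}\quad P(A^l\#,\Lambda'_r,\#B^r).\tag{4}$$
Let $t_0$ be the leftmost leaf. Let $t_1,\dots,t_l$ be the right subtrees along the leftmost path, from bottom to top. Choose one copy of $\mu$ in each $t_j$. If $t_j$ is a leaf, take its own copy. Otherwise its first two leaves contain $(\nu,\nu,\nu,\nu)$. Take the middle two copies of $\nu$, leaving a spare copy on each side.

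Between the choices in $t_{j-1}$ and $t_j$ we need $[0,0]$ if $j=1$, and $[1,0]$ if $j>1$. If both subtrees are leaves, this is exactly the token between them. Otherwise the adjacent spare copy of $\nu$ supplies it. This gives the first pattern in (4), and the second is symmetric.

Next let $y=UwV$, with $w$ arbitrary, and put $l=n+2$ and $r=2$. There are $2n^2+n-1\ge n(n+3)$ blocks after $b(w)$. With their joints, they contain $\Lambda_l$, and they also contain $\Lambda'_r$. Using the two copies of $D$, we see that $y$ is an instance of both
$$P(A^l\#,\Lambda_l,\theta,\#B^r)\quad\text{and}\quad P(A^l\#,\theta,\Lambda'_r,\#B^r)\tag{5}$$
for each $\theta\in\{[0,1],[1,0],[1,1]\}$. In particular, (4) holds for $y$ as well.

If $y,y'\in L(\Gamma_0)$, property 2 is immediate. Otherwise at least one of them lies in $U\Sigma^+V$. Let $l$ be the left depth assigned above to $y$, and $r$ the right depth assigned to $y'$. Then $\theta=[\min(l,1),\min(r,1)]$ is one of the three tokens in (5). By (4) and (5), $Ayy'B$ is an instance of
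$$P(A^{l+1}\#,\Lambda_l,\theta,\Lambda'_r,\#B^{r+1}).$$
This is (3) for the tree whose root joins a left comb of left depth $l$ to a right comb of right depth $r$. Property 2 follows.

Finally, property 2 shows that $L(\Gamma_0)\cup L(U\rho V)$ is closed under (R). Together with property 1, this gives (1). □

### 5.2 Enforcing a format by tests

We use auxiliary letters, identified with positive integers. Put $\langle a\rangle=01^a0$. For a word $v=a_1\cdots a_r$ of auxiliary letters, put
$$h(v)=\langle a_1\rangle0\langle a_2\rangle0\cdots0\langle a_r\rangle,\qquad \rho(v)=P(\langle a_1\rangle,\dots,\langle a_r\rangle).$$
The string $h(v)$ has no factor $0000$, and the occurrences of $\langle a\rangle$ in it correspond to the occurrences of $a$ in $v$. Hence, for letters $a,a'$,
$$h(ava')\in L(\rho(aua'))\iff u\sqsubseteq v.\tag{6}$$

Designate finitely many auxiliary letters as *labels*. A *link* is a word $\lambda y\lambda'$, where $\lambda,\lambda'$ are labels and $y$ contains no label. For a finite set $C$ of links, a *chain* is a word $\lambda_0y_1\lambda_1\cdots y_k\lambda_k$, $k\ge0$, with every $\lambda_{t-1}y_t\lambda_t$ in $C$.

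**Lemma 5:** From the strings $h(g)$, $g\in C$, and the codes of the labels, one can compute in polynomial time a list $\mathcal F(C)$ of one-entry tests with the following property. A binary string that begins and ends with codes of labels contains no member of $\mathcal F(C)$ if and only if it is $h(v)$ for a chain $v$.

**Proof.** Take all words $yc$, $c\in\{0,1\}$, satisfying these conditions:

- $y$ begins with the code of a label;
- $y$ is either that code or a proper prefix of some $h(g)$, $g\in C$;
- $yc$ is not a prefix of any $h(g)$, $g\in C$.

These words have no factor $0^5$, and each $y$ contains exactly one code of a label.

An occurrence of such a word $yc$ in the code of a chain would begin at a label other than the last. Let $g$ be the link beginning there. Since $yc$ is not a prefix of $h(g)$, the word $h(g)$ is a prefix of $y$. Then $y$ contains two codes of labels, which is impossible.

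Conversely, let $w$ contain no test, and take a longest chain $v$ such that $h(v)$ is a prefix of $w$. Suppose $w\ne h(v)$, and let $w'$ be the suffix of $w$ beginning at the last label of $v$. No $h(g)$ is a prefix of $w'$, and no test is. Reading $w'$ letter by letter shows that it is a proper prefix of some $h(g)$, longer than the code of its first label. So $w$ does not end with the code of a label. □

### 5.3 Proofs of the main results

**Proof of Theorem 2.** Use auxiliary letters $a_0,a_1,b,c$ and one label $\kappa$. For a bit $y$, define
$$H_y=a_y\,b\,a_0a_1\,c,\qquad H=b\,a_0a_1\,c.$$
Let $C=\{\kappa H_0H\kappa,\ \kappa H_1H\kappa\}$. The chains are the words
$$v(y)=\kappa H_{y_1}H\,\kappa\cdots\kappa\,H_{y_k}H\,\kappa,\qquad y\in\{0,1\}^k,\ k\ge0.$$
Take the tests $\mathcal F(C)$ and the test consisting of $m+2$ copies of $\langle\kappa\rangle$. There are $O(1)$ tests, of total length $O(m)$. By Lemma 5, the surviving strings that begin and end with $\langle\kappa\rangle$ are exactly the strings $h(v(y))$ with $|y|\le m$.

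Let $\rho_*=\rho(\kappa^{m+1})$. Its surviving instances are those with $|y|=m$. For $z\in\{0,1\}^m$, put
$$u_z=(a_{1-z_1}bc)(a_{1-z_2}bc)\cdots(a_{1-z_m}bc)\,c,\qquad \rho_z=\rho(\kappa u_z\kappa).$$

Embed $u_z$ greedily in $v(y)$. Call the factors $H_{y_i}$ and $H$ *halves*. Each group $a_jbc$ ends at the end of a half. Starting at a half $H_{y_i}$, it uses one half if $j=y_i$ and two otherwise. Starting at a half $H$, it always uses two.

Thus one half is saved at the first $i$ with $y_i\ne z_i$, if there is one. Every later group starts at a half $H$, so no further saving occurs. The final $c$ needs one more half. Since $v(y)$ has $2|y|$ halves, for $|y|\le m$ we obtain
$$u_z\sqsubseteq v(y)\iff |y|=m\text{ and }y\ne z.$$

Apply Lemma 4 and put $w_z=Uh(v(z))V$. By (1) and (6), adding the fact $p(U\rho_*V)\leftarrow$ to $\Gamma_0$ gives
$$L_*=L(\Gamma_0)\cup\{w_z:z\in\{0,1\}^m\}.$$
Adding $p(U\rho_zV)\leftarrow$ instead gives $L_*\setminus\{w_z\}$. All these systems lie in $rEFS_3$ and have size $O(m)$.

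Every tell-tale for $L_*$ must contain every $w_z$. Taking $m$ proportional to $s$ and applying Lemma 1 proves the lower bounds. □

The representation of formulas by subsequences in the next proof follows an idea of Angluin, Aspnes, Eisenstat and Kontorovich [4].

**Proof of Theorem 3.** By Spira's theorem [22], a formula of size at most $s$ has an equivalent formula of depth $O(\log s)$. Push negations to the leaves and pad using $f=f\wedge f=f\vee f$. We may then assume that $f$ is a complete binary tree of a fixed depth $d=O(\log s)$, with literals at the leaves, $\wedge$ at odd heights and $\vee$ at even positive heights.

Use the $2m$ literals and separators $\sigma_1,\dots,\sigma_d$ as auxiliary letters. For a literal $f$, let $u(f)=f$. For a gate of height $j$ with children $f_1,f_2$, let $u(f)=u(f_1)\sigma_ju(f_2)$.

Let $\Omega_0$ list all literals, and put $\Omega_j=\Omega_{j-1}\sigma_j\Omega_{j-1}$. Then $u(f)\sqsubseteq\Omega_j$ for every $f$ of height $j$. For an assignment $z$, let $v_0$ list its $m$ true literals in the order of the variables, and put
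$$v_j=\begin{cases}v_{j-1}\,\sigma_j\,v_{j-1}&\text{if }j\text{ is odd},\\ v_{j-1}\,\sigma_j\,\Omega_{j-1}\,\sigma_j\,v_{j-1}&\text{if }j\text{ is even}.\end{cases}$$

By induction, $u(f)\sqsubseteq v_j$ if and only if $f(z)=1$, for $f$ of height $j$. Indeed, for odd $j$ the separator has one possible image, and both children must embed in $v_{j-1}$. For even $j$ it has two. The first choice succeeds exactly when $u(f_1)\sqsubseteq v_{j-1}$, and the second exactly when $u(f_2)\sqsubseteq v_{j-1}$.

Write $v_d=y_1\cdots y_N$, where $N=O(m(d+1)2^d)$ does not depend on $z$. Each $y_t$ is either a fixed letter or the true literal of a variable determined by $t$. Take new labels $\lambda_0,\dots,\lambda_N$. Let $C$ consist of the one or two possible links $\lambda_{t-1}y_t\lambda_t$ for each $t$.

Use the tests $\mathcal F(C)$. For all positions $t<t'$ that depend on the same variable, and each literal $a$ of that variable with negation $\bar a$, add the test $(h(\lambda_{t-1}a),\,h(\lambda_{t'-1}\bar a))$. By Lemma 5, the surviving strings that begin with $\langle\lambda_0\rangle$ and end with $\langle\lambda_N\rangle$ are exactly
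$$e(z)=h(\lambda_0y_1\lambda_1\cdots y_N\lambda_N),\qquad z\in\{0,1\}^m.$$
By (6), $e(z)$ is an instance of $\rho_f=\rho(\lambda_0u(f)\lambda_N)$ if and only if $f(z)=1$.

The tests do not depend on $f$ and have polynomial total length. Apply Lemma 4, and put $\mathrm{enc}(z)=Ue(z)V$ and $\pi_f=U\rho_fV$. The theorem follows from (1). □

**Proof of Corollary 1.** To predict $f$, run a predictor for the system of Theorem 3, translating each example $z$ into $\mathrm{enc}(z)$. Answer a membership query $w$ as follows. If $w\in L(\Gamma_0)$, answer yes; this is decided by context-free parsing. If $w=\mathrm{enc}(z)$, ask for $f(z)$. Otherwise answer no. The simulation is exact and takes polynomial time. □

Over $\{0,1\}$, replace the variables of the two facts by a nonterminal $X$ with productions $X\to0\mid1\mid XX$, and replace (R) by $S\to ASSB$. This gives the six-production grammars mentioned in Sect. 1.

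## 6. Hardness Results for Repeated Variables

We return to two clauses, both facts, but drop regularity. Every language in this class has a finite tell-tale [21], [25].

**Theorem 4:** Let $|\Sigma|\ge4$. There is no computable function $F$ such that every language $L(\alpha)\cup L(\beta)$ has a tell-tale, in the class of unions of two pattern languages, with at most $F(|\alpha|+|\beta|)$ strings. Hence no learner for this class has a computable bound, in the target size, on its number of membership, superset and disjointness queries.

The following lemma, and the use of a unary suffix to control variables, adapt techniques developed for the inclusion problem of patterns [7], [11], [18].

**Lemma 6:** Let $\gamma_1,\dots,\gamma_n$ be patterns, none having the factor $0^5$, such that every string with the factor $0000$ lies in some $L(\gamma_j)$. There are a pattern $\beta$ and strings $U,V$ such that, for $w\in\Sigma^+$,
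$$UwV\in L(\beta)\iff w\in L(\gamma_1)\cup\dots\cup L(\gamma_n).$$

**Proof.** Rename the variables of the $\gamma_j$ apart. Let $\omega$ be the concatenation of the patterns $M\gamma_jM$, with $1$ substituted for every variable. Put $d=A1\omega1B$. Using fresh variables $x,x',y_j,y'_j$, define
$$\beta=x\Big(\prod_{j=1}^nA\,y_j\,M\gamma_jM\,y'_j\,B\Big)x'\,\#\,xx',$$
$$UwV=1\,d^{n-1}\,(A1MwM1B)\,d^{n-1}\,1\ \#\ 1\,d^{n-1}\,1 .$$
If $w\in L(\gamma_j)$, take $x=1d^{n-j}$ and $x'=d^{j-1}1$. Match the $j$-th factor of the product to the block holding $w$, and the other factors to copies of $d$.

Conversely, suppose $UwV\in L(\beta)$. We may assume that $w$ has no factor $0000$, so marks occur only where written. The unique $\#$ forces $|x|+|x'|=(n-1)|d|+2$. Since $x$ is followed by $A$ and $x'$ is preceded by $B$, we get $x=1d^i$ and $x'=d^{i'}1$ with $i+i'=n-1$.

The product therefore matches $n$ consecutive blocks, including the one holding $w$. These have exactly $n$ occurrences of each of $A$ and $B$, so each factor matches one block. The block holding $w$ has only two occurrences of $M$. Hence $w\in L(\gamma_j)$ for some $j$. □

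**Proof of Theorem 4.** Assume $\{0,1,2,3\}\subseteq\Sigma$. We use two known results.

First, there is a finite list of positive fractions with the following property [8]. Let $g(a)$ be the product of the positive integer $a$ with the first fraction in the list that gives an integer, if there is one. It is undecidable whether iterating $g$ from a given $N$ reaches a number on which $g$ is undefined.

Second, a set of tuples of natural numbers definable in Presburger arithmetic is a finite union of linear sets $\{\mathbf a_0+\sum_ik_i\mathbf a_i:k_i\ge0\}$, where we may take $\mathbf a_i\neq\mathbf 0$ for $i\ge1$ [10]. This applies to the domain of $g$ and to the complement of its graph.

In the following list, variables may be empty. Each listed pattern stands for the finitely many ordinary patterns obtained by deleting some of its variables. The letters $c,c',c''$ range over $\{0,2\}$.

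- (a) $z\,d\,z'$, where $d$ is $0000$, $13$ or a letter outside $\{0,1,2,3\}$; and $z\,3\,z'd\,z''$ for each letter $d\ne1$.
- (b) $z\,y1\,z'\,3\,yy$ and $z\,y1\,z'\,3\,yy1$.
- (c) For each linear set $\{(a_0,b_0)+\sum_{i=1}^rk_i(a_i,b_i)\}$ in the decomposition of the complement of the graph of $g$,
$$z\,c\,1^{a_0}y_1^{a_1}\cdots y_r^{a_r}\,c'\,1^{b_0}y_1^{b_1}\cdots y_r^{b_r}\,c''\,z'\,3\,y_1\cdots y_r\,z''.$$
- (d) For each linear set $\{a_0+\sum_{i=1}^rk_ia_i\}$ in the decomposition of the domain of $g$,
$$z\,c\,1^{a_0}y_1^{a_1}\cdots y_r^{a_r}\,c'\,3\,y_1\cdots y_r\,z''.$$

Apply Lemma 6 to obtain fixed $\beta,U,V$. For $N\ge1$, put $\alpha_N=U\,01^N0\,x\,3\,x'\,V$.

An instance $w$ of $01^N0x3x'$ that avoids (a) has the form
$$w=c_01^{n_0}c_11^{n_1}\cdots c_m1^{n_m}c_{m+1}\,3\,1^K,\tag{7}$$
where $m\ge1$, $n_0=N$, $c_0=c_1=0$ and all $c_t\in\{0,2\}$. In any match of (b)–(d), the variables after the letter $3$ take values in $1^*$. So $w$ avoids (b) exactly when $K\ge2\max_tn_t$.

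In that case the suffix $1^K$ is long enough for the coefficients $k_i$ of any pair $(n_t,n_{t+1})$, since $\sum_i k_i\le n_t+n_{t+1}$. The same holds for the single number $n_m$. Thus $w$ avoids (c) exactly when $n_{t+1}=g(n_t)$ for all $t<m$. It avoids (d) exactly when $g(n_m)$ is undefined.

Suppose the iteration from $N$ stops after $m\ge1$ steps, with values $n_0,\dots,n_m$. Put $K_0=2\max_tn_t$. All $n_t$ are positive, so strings (7) with these values avoid (a). Therefore $L(\alpha_N)\setminus L(\beta)$ consists exactly of the strings $UwV$ with $w$ as in (7), $K\ge K_0$, and $c_2,\dots,c_{m+1}$ arbitrary in $\{0,2\}$.

Let $S\subseteq L=L(\alpha_N)\cup L(\beta)$ satisfy $2^{|S|}<m$. By the pigeonhole principle, there are $2\le i<j\le m+1$ such that $c_i=c_j$ in every member of $S\setminus L(\beta)$. Define
$$\alpha'=U\,01^{n_0}01^{n_1}x_21^{n_2}\cdots x_m1^{n_m}x_{m+1}\,3\,1^{K_0-1}x'\,V,$$
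with $x_i$ and $x_j$ identified. Then $S\subseteq L(\alpha')\cup L(\beta)\subseteq L$.

A string $UwV$ with $K=K_0$ and $c_i\ne c_j$ has length $|\alpha'|$, so it is not an instance of $\alpha'$. The second inclusion is therefore proper, and $S$ is not a tell-tale.

If $F$ existed, every terminating iteration from $N$ would have at most $2^{F(|\alpha_N|+|\beta|)}$ steps. This would decide termination, a contradiction. The statement about queries follows from Lemma 1. □

## 7. Conclusions

For restricted EFSs, the number of clauses gives a sharp threshold in the three models of Table 1. Two clauses admit efficient learning. Three do not, unconditionally for superset queries and positive data, and under cryptographic assumptions for membership and equivalence queries. Thus the learnability in the limit of EFSs with boundedly many clauses has no general polynomial counterpart, even for context-free systems with one predicate.

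**Table 1** Summary of results; $s$ is the target size.

| Model | $rEFS_2$ | $rEFS_3$ (at least 2 letters) | Two arbitrary patterns (at least 4 letters) |
|---|---|---|---|
| Superset and membership queries | Polynomial time, at least 5 letters [12] | $2^{\Omega(s)}$ queries (Theorem 2) | No computable bound on queries (Theorem 4) |
| Membership and equivalence queries | Polynomial time, automata allowed (Theorem 1) | Cryptographically hard (Corollary 1) | Not treated here |
| Positive data | Polynomial time and data, at least 4 letters (Theorem 1) | $2^{\Omega(s)}$ examples (Theorem 2) | No computable bound on examples (Theorem 4, Lemma 1) |

Our lower bounds do not cover learners that combine superset queries with subset or equivalence queries. Theorem 1 answers the positive-data question of [12] in the sense of polynomial time and data. It does not provide a conservative learner, one that changes its hypothesis only when the data contradict it. We also leave open whether tell-tales for $rEFS_3$ have a computable size bound when competing systems may be arbitrarily large.
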